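# Recovering the transmission kernel of an age-structured epidemic model from seroprevalence after the start of vaccination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seroprevalence at endemic equilibrium is a function of one age, whereas the transmission kernel ("who acquires infection from whom") is a function of two. The kernel is therefore usually restricted by assumption or taken from contact surveys. We show that starting the vaccination of newborns on a fixed date can remove this indeterminacy. We assume that the kernel is constant in time and bounded away from zero and infinity, and that demography, seasonality, infectivity profile and coverage are known. Let $A$ be the oldest transmitting age. For every such kernel and all coverages outside a discrete set, seroprevalence up to time $A$ after the start determines the kernel among all bounded kernels. If the population starts at equilibrium, the exceptional set is finite and no shorter period suffices. Within the class of age-class matrices, no coverage is exceptional. Finally, consider an equilibrium start, a non-exceptional coverage and a kernel in $H^s$, $s>1$. The posterior based on $n$ imperfect antibody tests and a rescaled, truncated Gaussian prior then contracts at the rate $n^{-s/(2s+6)}$ in a weighted $L^2$ norm. This rate is minimax optimal.

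## 1. Introduction

Serological surveys are a main source of data for calibrating models of childhood infections. For an infection that leaves a lasting marker, the proportion $q(t,a)$ of susceptibles among unvaccinated people of age $a$ at time $t$ satisfies

$$\partial_tq+\partial_aq=-\lambda(t,a)\,q,\qquad q(t,0)=1. \tag{1}$$

Gwiazda, Miasojedow and Rosińska [1] developed Bayesian inference for a parametric force of infection $\lambda$ in (1) and applied it to repeated varicella surveys. They suggested that $\lambda$ could be replaced by a description of the transmission process. Prediction requires this step, because any intervention changes $\lambda$.

We use the standard description [2, 3]. Let $g(x)$ be the mean infectivity at time $x$ after infection. The mean infectivity of unvaccinated people of age $b$ is

$$i(t,b)=\int_0^b g(x)\,(\lambda q)(t-x,b-x)\,dx. \tag{2}$$

Suppose that a fraction $p$ of those born after time $0$ is permanently immunised at birth. Then

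$$\lambda(t,a)=\int_0^A\beta(a,b)\,N(t,b)\,\chi_p(t-b)\,i(t,b)\,db,\qquad \chi_p(c)=1-p\,\mathbf 1_{c>0}. \tag{3}$$

The weight $N$ contains population density and seasonality. The unknown is the transmission kernel $\beta$.

At equilibrium without vaccination, (3) gives one scalar equation for each function $\beta(a,\cdot)$. With $d$ age classes, there are $d$ equations for $d^2$ unknowns. Anderson and May [2] therefore imposed mixing patterns with only $d$ distinct entries. Greenhalgh and Dietz [4] bounded the reproduction numbers compatible with a given force of infection. Later methods added other information, such as a second infection [5] or contact diaries [6]. Bounds under partial knowledge of mixing are still being studied [7].

In this paper we ask whether serology from one population can determine $\beta$ with no mixing pattern imposed. The first vaccinated cohort carries a discontinuity through all ages, reaching age $b$ at time $b$. Its direct effect on $\lambda$ reveals $\beta(\cdot,b)$. Its indirect effect, through herd immunity, is nonlinear and need not be small. We prove that, outside a discrete set of coverages, the indirect effect cannot conceal the direct one.

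Section 2 gives the assumptions. Section 3 proves uniqueness, the sharp observation time and stability. Section 4 proves the optimal rate for the posterior. The appendices contain the quoted results and one technical proof.

## 2. The model (1)–(3)

### 2.1. Assumptions

Put $Q=[0,A]^2$ and $\Omega=[-A,A]\times[0,A]$. The symbol $\|\cdot\|$ denotes the $L^2$ norm, taken over $\Omega$ for differences of functions $q$. We write $\mathcal B$ for the bounded Borel functions on $[0,A]$ with the supremum norm. We assume the following.

- The function $g\in C^\infty[0,A]$ is nonnegative, and $w(b):=\int_0^bg>0$ for $b>0$. This covers the SI, SIR and SEIR models.
- The weight $N\in C^1(Q)$ is positive.
- A *history* is a bounded Borel function $\lambda^-\ge0$ on $(-\infty,0]\times[0,A]$ that is Lipschitz in $t$, uniformly in $a$. We set $\lambda=\lambda^-$ for $t<0$ and impose (3) for $0\le t\le A$. The true history is bounded away from zero.
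- A *kernel* is a bounded Borel function $\beta\ge0$ on $Q$.

A kernel is *admissible* if $\inf\beta>0$ and it agrees with the history at time zero:

$$\lambda^-(0,a)=\int_0^A\beta(a,b)N(0,b)\,i(0,b)\,db. \tag{4}$$

Condition (4) is affine in $\beta$, since $i(0,\cdot)$ depends only on the history.

In the *stationary case*, $\lambda^-$ and $N$ do not depend on $t$. If also $p=0$, all admissible kernels give the same $q$. This is the classical indeterminacy.

We say that *the data up to time $\tau$ determine $\beta$* if every kernel $\tilde\beta$ giving the same $q$ on $[0,\tau]\times[0,A]$, with the same history and the same $g,N,p$, equals $\beta$ almost everywhere. The history itself is given by pre-vaccination serology through (1). In the stationary case it is $-\partial_a\log q(0,a)$.

### 2.2. Properties of the solution

Solving (1) along cohorts and integrating (2) by parts gives

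$$q(t,a)=e^{-\int_0^a\lambda(t-x,a-x)dx},\qquad i(t,b)=g(b)-g(0)q(t,b)-\int_0^bg'(x)\,q(t-x,b-x)\,dx. \tag{5}$$

**Lemma 1.**

*(i) For every history, kernel, $p\in[0,1]$ and $\tau\le A$, the system (1)–(3) has a unique solution $\lambda\in C([0,\tau];\mathcal B)$. It satisfies $0\le\lambda\le A\|\beta\|_\infty\|N\|_\infty\|g\|_\infty$.*

*(ii) If (4) holds, then $\lambda$ is Lipschitz in $t\in(-\infty,A]$, uniformly in $a$. Near each such pair $(p,\beta)$, the map $(p,\beta)\mapsto\lambda$ extends holomorphically to complex $p$ and complex $\beta$ satisfying (4). The Lipschitz constants are locally uniform.*

*Proof.* Let $F(\lambda)$ be the right side of (3), computed from (5). On bounded sets of real or complex functions,

$$\|F(\lambda)(t)-F(\tilde\lambda)(t)\|_\infty\le C\int_0^t\|\lambda(t')-\tilde\lambda(t')\|_\infty\,dt'. \tag{6}$$

If $\lambda\ge0$, then $0\le i\le\|g\|_\infty$ by (2). Hence $F$ preserves the bounds in (i). Picard iteration and Gronwall's inequality prove (i).

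The map $F$ is entire in $(p,\beta,\lambda)$. By (6), its derivative in $\lambda$ has spectral radius zero. The implicit function theorem gives the holomorphic extension.

For a real or complex solution, put $\omega(t)=\|\lambda(t+\eta)-\lambda(t)\|_\infty$ with $\eta>0$. Shifting $t$ by $\eta$ changes $\chi_p(t-b)$ on a set of ages of length at most $\eta$. So (5) and (3) give, for $0\le t\le A-\eta$,

$$\|i(t+\eta)-i(t)\|_\infty\le C\int_{-A}^t\omega,\qquad
\omega(t)\le C\eta\|\beta\|_\infty+C\sup_a\|\beta(a,\cdot)\|_{L^1}\int_{-A}^t\omega. \tag{7}$$

Since $\int_{-A}^0\omega\le C\eta$, Gronwall's inequality gives $\omega\le C\eta$ on $[0,A-\eta]$. Condition (4) gives continuity at $t=0$. ∎

## 3. Identification of the transmission kernel

We begin with the closest earlier work. Once the trajectory is known, (3) is linear in $\beta$. Identifiability therefore depends on whether the profiles of infectives at different times span the whole space.

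For two age groups without ageing, Yaari, Dattner and Huppert [8] showed that the matrix can be estimated when the incidence curves differ sufficiently, and is unidentifiable when they are proportional. Prasse and Van Mieghem [9] wrote network reconstruction as a linear system and observed numerically that the singular values of the trajectory decay exponentially; see also [10]. To our knowledge, the spanning property has not been proved for a single trajectory with a general continuous-age kernel.

We borrow two ideas from other inverse problems. A travelling singularity turns an integral equation of the first kind into one of the second kind [11]. Analytic Fredholm theory carries uniqueness from one parameter value to generic ones [12]. Here the value from which we start is complete coverage, $p=1$.

### 3.1. The first vaccinated cohort

Newborns are not infectious, so $i(t,0)=0$. We remove this degeneracy by dividing by $w$. For the true solution, define

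$$k(t,b)=\frac{N(t,b)\,i(t,b)}{w(b)},\qquad m(t)=k(t,t),\qquad (Th)(t)=\int_0^A\chi_p(t-b)\,k(t,b)\,h(b)\,db.$$

Equation (3) becomes $\lambda(\cdot,a)=T\big(w\,\beta(a,\cdot)\big)$.

**Lemma 2.** *Let $p\in[0,1]$. Let the kernel $\beta$ satisfy (4) and be bounded away from zero on $[0,A]\times[A-\delta,A]$ for some $\delta>0$. Then $0<c\le m\le C$, the operator $T:L^2(0,A)\to H^1(0,A)$ is bounded, and*

$$(Th)'=Dh:=-p\,m\,h+Kh,\qquad (Kh)(t)=\int_0^A\chi_p(t-b)\,\partial_tk(t,b)\,h(b)\,db. \tag{8}$$

*The function $\partial_tk$ is bounded. The function $m\in L^\infty$ and the Hilbert–Schmidt operator $K$ depend holomorphically on $(p,\beta)$, in the sense of Lemma 1.*

*Proof.* By (2), $i/w$ is a weighted average of $\lambda q$ along a cohort. Lemma 1 therefore shows that $k$ is bounded, uniformly Lipschitz in $t$, and holomorphic in the parameters in the supremum norm. Differentiating

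$$(Th)(t)=\int_0^Ak(t,b)h(b)\,db-p\int_0^tk(t,b)h(b)\,db$$

gives (8). The family $\partial_tk$ is locally bounded in $L^2(Q)$, and it is holomorphic when paired with test functions. Hence it is holomorphic in $L^2(Q)$.

It remains to bound $m$ from below. The function $\inf_a\lambda(t,a)$ is continuous in $t$ and positive for $t\le0$. Suppose that it first vanishes at $t_*<A$. Then $i(t_*,b)>0$ for all $b>0$. The ages $b>\max(t_*,A-\delta)$ thus contribute to (3) a positive amount, uniformly in $a$, which is a contradiction. Consequently

$$m(t)=\frac{N(t,t)}{w(t)}\int_0^tg(t-x)(\lambda q)(x,x)\,dx$$

is continuous and positive on $(0,A]$, and bounded away from zero near $0$. ∎

For $p>0$, the operator $D$ is Fredholm of index zero on $L^2(0,A)$. We call the pair $(\beta,p)$ *regular* if $D$ is invertible.

### 3.2. Uniqueness and the length of the observation period

**Theorem 1.** *Let $\beta$ be admissible.*

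*(a) The pair $(\beta,p)$ is regular for all $p\in(0,1)$ outside a set whose only possible accumulation point is $0$. In the stationary case this set is finite. For a regular pair, the data up to time $A$ determine $\beta$.*

*(b) In the stationary case, fix the history and any $p\in(0,1)$. The kernels that form a regular pair with $p$ are open and dense among the admissible kernels, in the supremum norm.*

*(c) In the stationary case, let $p\in(0,1)$ and $0<\tau<A$. There is an infinite-dimensional space of bounded functions $v$ such that, whenever $\|v\|_\infty<\inf\beta$, the kernel $\beta(a,b)+v(b)$ is admissible and gives the same $q$ up to time $\tau$.*

*Remark:* Part (a) requires no smoothness, symmetry or smallness of $\beta$. It allows seasonality and epidemic cycles before vaccination. Every function of $\beta$ is determined with it, including the basic reproduction number.

*Proof.* We use one consequence of the analytic Fredholm theorem (A1). Suppose that an operator $\mathrm{Id}+(\text{compact})$ depends analytically on a parameter in a real interval and is invertible at one point. Then the points of non-invertibility do not accumulate in that interval.

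(a) At $p=1$ we have $\chi_1(t-b)=\mathbf 1_{b\ge t}$. Thus $m^{-1}K$ is a Volterra operator with bounded kernel, and $D$ is invertible. Applying the preceding observation to $\mathrm{Id}-(pm)^{-1}K$ on $(0,1]$ proves the first assertion.

In the stationary case, the solution for $p=0$ is constant in time. So $K=0$ at $p=0$, and $p^{-1}K$ is holomorphic and compact there. The same argument then applies on the compact interval $[0,1]$, and the exceptional set is finite.

Now let $\tilde\beta$ give the same $q$ on $Q$. Then $\tilde i=i$ by (5), and $\tilde\lambda=\lambda$ almost everywhere by (1). For almost every $a$, the function $h=w\,(\tilde\beta-\beta)(a,\cdot)$ satisfies $Th=0$. Hence $Dh=0$, and so $h=0$.

(b) Openness follows from Lemma 2. For density we construct one regular kernel. For $\delta\le A/2$ put

$$\beta^*(a,b)=\lambda^-(a)\,\mathbf 1_{[A-\delta,A]}(b)\Big/\int_{A-\delta}^AN(b')\,i(0,b')\,db'.$$

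This kernel satisfies the hypotheses of Lemma 2. Moreover, $\|\beta^*\|_\infty\le C/\delta$ and $\sup_a\|\beta^*(a,\cdot)\|_{L^1}\le C$. In this part of the proof, constants are independent of $\delta$.

No vaccinated cohort reaches the transmitting ages before time $A-\delta$. The solution for $\beta^*$ is therefore stationary until then. In (7) we obtain $\omega=0$ for $t\le A-\delta-\eta$, and $\omega\le C\eta/\delta$ afterwards. Hence $\int\omega\le C\eta$ and $|\partial_ti|\le C$. For small $\delta$ it follows that $|\partial_tk|\le C$ on $[A-\delta,A]^2$ and $m\ge c$ on $[A-\delta,A]$.

Let $Dh=0$. Since $\partial_tk=0$ for $t<A-\delta$, the function $h$ vanishes on $(0,A-\delta)$. On the remaining interval, (8) gives $pc\|h\|\le C\delta\|h\|$. Thus $h=0$ for small $\delta$, and $(\beta^*,p)$ is regular.

Lemma 2 applies along the whole segment $(1-z)\beta+z\beta^*$, $0\le z\le1$. All but finitely many of its points are therefore regular. Those with $z<1$ are admissible, which proves density.

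(c) The function $\lambda q$ is Lipschitz in $t$ and independent of $t$ for $t\le0$. Hence (2) gives $|\partial_ti(t,b)|\le Cw(t)$. By (8),

$$(Sv)(t):=\frac{(T(wv))'(t)}{w(t)}=-p\,m(t)v(t)+\int_0^A\kappa(t,b)v(b)\,db,\qquad 0<t<\tau,$$

with $\kappa$ bounded. The restriction of $S$ to $L^2(0,\tau)$ is Fredholm. So for every $v_2$ in a subspace of finite codimension of $L^\infty(\tau,A)$, there is $v_1\in L^2(0,\tau)$ with $S(v_1+v_2)=0$. The equation itself shows that $v_1$ is bounded.

Impose the one further condition $T(wv)(0)=0$ on $v=v_1+v_2$. This leaves an infinite-dimensional space of bounded $v$ with $T(wv)=0$ on $[0,\tau]$. For such $v$, the kernel $\beta+v$ satisfies (4), and $\lambda$ solves (3) with this kernel on $[0,\tau]$. Uniqueness in Lemma 1 completes the proof. ∎

### 3.3. Matrices, analytic kernels and unknown seasonality

Within the classes most used in practice, less information is needed.

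**Theorem 2.** *Let $\beta$ be admissible and $p\in(0,1)$.*

*(a) Fix $0=a_0<\dots<a_d=A$. Suppose that $\beta$ is constant in $b$ on each class $(a_{l-1},a_l]$. Then for every $p$, the data up to any time $\tau\in(a_{d-1},A]$ determine $\beta$ among kernels of this form.*

*(b) Suppose that $(\beta,p)$ is regular and that $g,N,\lambda^-,\beta$ are real-analytic on their closed domains. Then, given the history, the values of $q$ on any nonempty open subset of $Q$ determine $\beta$ among real-analytic kernels.*

*(c) Suppose that $N=\sigma(t)N_0(t,b)$, where $N_0$ is known and the positive function $\sigma\in C^1$ is unknown, with $\sigma(0)=1$. If $\beta$ and its competitors are symmetric, the data up to time $\tau$ determine $\sigma$ on $[0,\tau]$. For a regular pair, the data up to time $A$ thus determine both $\sigma$ and $\beta$.*

*Remark:* Symmetry expresses reciprocity of contacts. Its use for eliminating an unknown contact pattern appears, for a different purpose, in [13].

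*Proof.* (a) By (2), the function

$$\Gamma:=(\partial_t+\partial_b)(Ni)=i\,(\partial_t+\partial_b)N+N\Big(g(0)\lambda q+\int_0^bg'(x)(\lambda q)(t-x,b-x)\,dx\Big)$$

is bounded and continuous in $t$. Let $v$ take the value $v_l$ on the $l$-th class. Integrating $(\partial_t+\partial_b)(\chi_pNi)=\chi_p\Gamma$ over each class gives

$$(T(wv))'(t)=\sum_{l=1}^{d-1}(v_{l+1}-v_l)\,\chi_p(t-a_l)(Ni)(t,a_l)-v_d(Ni)(t,A)+\int_0^Av(b)\chi_p(t-b)\Gamma(t,b)\,db.$$

The last two terms are continuous. So the derivative jumps at $t=a_l$ by

$$-p\,(v_{l+1}-v_l)\,(Ni)(a_l,a_l), \tag{9}$$

and $(Ni)(a_l,a_l)>0$ by Lemma 2. If $T(wv)=0$ on $[0,\tau]$, all the $v_l$ are therefore equal, and $T(wv)(0)=0$ forces $v=0$. Apply this to $v=(\tilde\beta-\beta)(a,\cdot)$.

(b) By Appendix B, both $\lambda$ and $\tilde\lambda$ are real-analytic on $(0,A)\times[0,A]$. By (1) they agree on an open set, so they agree everywhere. Then $\tilde q=q$ on $Q$, and Theorem 1(a) applies.

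(c) The data determine $J(t,b)=N_0(t,b)\chi_p(t-b)i(t,b)$. By continuity in $t$, they also determine $\lambda(t,\cdot)\in L^2$ for each $t\in[0,\tau]$. Symmetry of $\beta$ and (3) give

$$\int_0^A\lambda(t,a)J(0,a)\,da=\sigma(t)\int_0^A\lambda(0,b)J(t,b)\,db.$$

The last integral is positive, so $\sigma(t)$ is determined. Theorem 1(a) then gives $\beta$. ∎

### 3.4. Stability of the kernel with respect to seroprevalence

Fix an integer $r\ge0$. When $A/\epsilon$ is an integer, divide $Q$ into squares of side $\epsilon$. Let $\mathcal P_\epsilon$ consist of the functions that are, on each square, polynomials of degree at most $r$ in each variable.

**Theorem 3.** *Let $\beta$ be admissible and continuous, let $(\beta,p)$ be regular, and let $M>0$. There are $C,\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$ and every solution $\tilde q$ whose kernel $\tilde\beta$ and history are bounded by $M$,*

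$$\|w(\tilde\beta-\beta)\|\le C\epsilon^{-2}\|\tilde q-q\|+C\operatorname{dist}_{L^2}\big(w(\tilde\beta-\beta),\mathcal P_\epsilon\big), \tag{10}$$

*where $w=w(b)$. If also $\|\tilde\beta-\beta\|_{H^s}\le M$ for some $s>0$, then*

$$\|w(\tilde\beta-\beta)\|\le C_s\|\tilde q-q\|^{s/(s+2)}.$$

*Remark:* The kernel $\tilde\beta$ need not be close to $\beta$, and the two histories may differ.

*Proof.* Fix a nonzero, nonnegative function in $C_c^\infty(0,1)$. On each interval of the $\epsilon$-grid, use its affine copy as a weight, and let $P$ be the weighted orthogonal projection onto polynomials of degree at most $r$. Scaling and integration by parts give

$$\|Pf^{(j)}\|\le C\epsilon^{-j}\|f\|,\qquad j=0,1,2, \tag{11}$$

for distributional derivatives.

As $\epsilon\to0$, $P$ tends strongly to the identity. Hence $(1-P)K\to0$ in norm, because $K$ is compact. Since $\beta$ is continuous, $m$ extends continuously to $[0,A]$. The operator $P$ commutes with functions that are constant on the grid intervals, so $[P,m]\to0$ in norm. We have

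$$PD-D=pm(1-P)-p[P,m]-(1-P)K.$$

Invertibility of $D$ therefore gives, for small $\epsilon$,

$$\|h\|\le C\|PDh\|+C\|(1-P)h\|. \tag{12}$$

Let $H=w(\tilde\beta-\beta)$ and $u=\log q-\log\tilde q$, and let $T$ act in the variable $b$. Subtracting the two equations (3) yields

$$TH=(\partial_t+\partial_a)u-Z,\qquad Z=\int_0^A\tilde\beta N\chi_p(\tilde i-i)\,db.$$

Both $q$ and $\tilde q$ are bounded away from zero. With (5), this gives $\|u\|+\|Z\|\le C\|\tilde q-q\|$.

A subscript on $P$ indicates the variable in which it acts. Apply (12) to $h=(P_aH)(a,\cdot)$ and take the $L^2$ norm in $a$:

$$\|P_aH\|\le C\big\|P_tP_a\partial_t\big((\partial_t+\partial_a)u-Z\big)\big\|+C\|(1-P_b)P_aH\|.$$

By (11), the first term is at most $C\epsilon^{-2}\|\tilde q-q\|$. The operators $(1-P_b)P_a$ and $1-P_a$ are uniformly bounded and vanish on $\mathcal P_\epsilon$. This proves (10).

For $r\ge s$ we have $\operatorname{dist}(H,\mathcal P_\epsilon)\le C\epsilon^s\|H\|_{H^s}$. Optimising over $\epsilon$ proves the last assertion. ∎

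## 4. Bayesian inference for the transmission kernel

### 4.1. Data model

We work in the stationary case with $p\in(0,1)$. Both the kernel and the pre-vaccination force of infection are unknown.

The times and ages of $n$ tested individuals are drawn independently from a density on $\Omega$ that is bounded away from zero and infinity. The samples with $t<0$ amount to a single baseline survey. Vaccinated people carry antibodies, and the test has known positive error rates. A negative result thus has probability

$$\alpha_0+\alpha_1\chi_p(t-a)\,q(t,a),\qquad \alpha_0,\alpha_1>0,\quad\alpha_0+\alpha_1<1.$$

These probabilities lie in a compact subset of $(0,1)$. The Hellinger distance for one observation is therefore comparable to $\|q-\tilde q\|$. The Kullback–Leibler divergence and the second moment of the log-likelihood ratio are at most $C\|q-\tilde q\|^2$.

The parameter is $\theta=(f,\phi)$, where $f$ is a kernel and $\phi(a)$ is a stationary history. Let $\Theta$ consist of the continuous pairs with $0\le f,\phi\le M$, and let $q_\theta$ be the solution. The true value is $\theta_0=(\beta,\lambda^-)$, with solution $q$.

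Fix $s>1$ and put

$$\mathbb H=H^s(Q)\times H^s(0,A),\qquad \nu=n^{1/(2s+6)},\qquad\delta_n=\nu^{-s-2},$$

so that $n\delta_n^2=\nu^2$. Let $W$ be a pair of independent Whittle–Matérn fields with Cameron–Martin space $\mathbb H$. Their paths are continuous because $s>1$. The prior $\Pi_n$ is the law of $M/2+W/\nu$ conditioned on $\Theta$. The use of a rescaled Gaussian prior together with a stability estimate follows the approach described in [14].

### 4.2. Optimal contraction of the posterior distribution

**Theorem 4.** *In the setting of Section 4.1, let $\beta\in H^s(Q)$ be admissible, let $(\beta,p)$ be regular, and let $M>\max(\|\beta\|_\infty,\|\lambda^-\|_\infty)$. Let $\mathcal N$ be the set of admissible kernels in a sufficiently small $H^s$ ball around $\beta$. There are $C,c>0$ such that*

$$\sup_{\beta'\in\mathcal N}\mathbb E_{\beta'}\,\Pi_n\Big(\|w(f-\beta')\|>Cn^{-s/(2s+6)}\ \Big|\ \mathrm{data}\Big)\to0. \tag{13}$$

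*For all large $n$, every estimator $\hat\beta$, even one that uses the true history, satisfies*

$$\sup_{\beta'\in\mathcal N}\mathbb P_{\beta'}\Big(\|w(\hat\beta-\beta')\|>cn^{-s/(2s+6)}\Big)\ge\tfrac12. \tag{14}$$

*Remark:* The map from $\beta$ to $q$ does not gain two derivatives in every direction. The next lemma shows that its singular values nevertheless behave as if it did.

Define

$$(VF)(t,a)=\int_0^{\min(t,a)}F(t-x,a-x)\,dx,\qquad L(f,\phi)=\Big(VT(wf),\ \int_0^{\cdot}\phi\Big),$$

where $T$ is formed from the true solution.

**Lemma 3.**

*(i) For $\theta_1,\theta_2\in\Theta$,*

$$\|q_{\theta_1}-q_{\theta_2}\|\le C\|L(\theta_1-\theta_2)\|+C\|\theta_1-\theta_2\|\,\|q_{\theta_1}-q\|. \tag{15}$$

*(ii) The singular values of $L:\mathbb H\to L^2(Q)\times L^2(0,A)$ satisfy $s_j\le Cj^{-(s+2)/2}$.*

*Proof.* (i) Put $u=\log q_{\theta_1}-\log q_{\theta_2}$. For $t\le0$ it equals $u_0(a)=\int_0^a(\phi_2-\phi_1)$. On $Q$ it equals $u_0((a-t)_+)+V(\lambda_2-\lambda_1)$, where

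$$\lambda_2-\lambda_1=T\big(w(f_2-f_1)\big)+\int_0^A(f_2-f_1)N\chi_p(i_1-i)\,db+\int_0^Af_2N\chi_p(i_2-i_1)\,db.$$

By (5), the second term has norm at most $C\|f_2-f_1\|\|q_{\theta_1}-q\|$. At time $t$, the $L^2$ norm in age of the third term is at most

$$C\Big(\|u_0\|+\|u(t)\|+\int_0^t\|u(t')\|\,dt'\Big).$$

Since $\|(VF)(t)\|\le\int_0^t\|F(t')\|\,dt'$, Gronwall's inequality gives (15).

(ii) The second component of $L$ has singular values $O(j^{-s-1})$, which suffices.

For the first component, the embedding $H^s(Q)\subset H^1(Q)$ has singular values $O(j^{-(s-1)/2})$. By Lemma 2, the map $f\mapsto T(wf)$ is bounded from $H^1(Q)$ into

$$\mathcal S=\{F:\ F,\ \partial_tF,\ \partial_aF,\ \partial_t\partial_aF\in L^2(Q)\}.$$

By (A2), it remains to show that $V:\mathcal S\to L^2(Q)$ has singular values $O(j^{-3/2})$.

Write $\langle\xi\rangle=1+|\xi|$. By even reflection, each $F\in\mathcal S$ has an expansion in $e_{\xi\zeta}=e^{\mathrm i\pi(\xi t+\zeta a)/A}$, $(\xi,\zeta)\in\mathbb Z^2$, with

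$$\sum\langle\xi\rangle^2\langle\zeta\rangle^2|F_{\xi\zeta}|^2\le C\|F\|_{\mathcal S}^2.$$

Direct integration gives $\|Ve_{\xi\zeta}\|\le C/\langle\xi+\zeta\rangle$.

In the product $\rho_{\xi\zeta}=\langle\xi\rangle\langle\zeta\rangle\langle\xi+\zeta\rangle$, the two largest factors are comparable. Summing over the value $y$ of the largest factor gives

$$\#\{\rho_{\xi\zeta}\le R\}\le C\sum_{y\ge1}\min(y,R/y^2)\le CR^{2/3}.$$

A dyadic summation then gives $\sum_{\rho_{\xi\zeta}>R}\rho_{\xi\zeta}^{-2}\le CR^{-4/3}$. Thus $V$ is the sum of an operator of rank at most $j=\lceil CR^{2/3}\rceil$ and an operator of squared Hilbert–Schmidt norm at most $Cj^{-2}$. Hence $s_{2j}(V)^2\le Cj^{-3}$. ∎

*Proof of Theorem 4.* We prove (13) for $\beta'=\beta$. The constants are uniform on a small $\mathcal N$, because $T$ and $D$ depend continuously on the kernel and (12) survives small perturbations of $D$.

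*Prior mass.* Choose $c_0>0$ so that the supremum-norm ball of radius $c_0$ around $\theta_0$ lies in $\Theta$. Let

$$E=\{\theta:\ \|L\theta\|\le C_1\delta_n,\ \ \|\theta\|\le C_1\nu^{-s},\ \ \|\theta\|_\infty\le c_0\}.$$

Apply the small-ball bound (A3) with $J=\lceil\nu^2\rceil$ to $LW$ and to $W$. The exponents are $(s+2)/2$ and $s/2$ respectively. Also $\mathbb P(\|W\|_\infty\le c_0\nu)\to1$. The Gaussian correlation inequality now gives

$$\mathbb P(W/\nu\in E)\ge e^{-C\nu^2}$$

for a suitable $C_1$. By the Cameron–Martin bound, $\Pi_n(\theta_0+E)\ge e^{-C\nu^2}$.

On $\theta_0+E$, inequality (15) with $\theta_1=\theta_0$ gives $\|q_\theta-q\|\le C\delta_n$. By (A4), the likelihood ratio integrated against the prior is at least $e^{-C_2\nu^2}$, with probability tending to one.

*A set of large prior mass.* Let $\mathbb H_1$ be the unit ball of $\mathbb H$, and put

$$\Theta_n=\Theta\cap(M/2+E+R\,\mathbb H_1).$$

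The conditioning event in the prior has probability tending to one. So Borell's inequality gives $\Pi_n(\Theta_n^c)\le e^{-(C_2+1)\nu^2}$ for a large fixed $R$.

*Tests.* Fix a small $\eta>0$. By Lemma 3(ii) and (A2), the set $L(R\,\mathbb H_1)$ is covered by $e^{C\nu^2}$ balls of radius $\delta_n$. The set $R\,\mathbb H_1$ is covered by finitely many $L^2$ balls of radius $\eta$. Thus $\Theta_n$ splits into at most $e^{C_3\nu^2}$ pieces, on each of which

$$\|L(\theta_1-\theta_2)\|\le C\delta_n,\qquad\|\theta_1-\theta_2\|\le2\eta+2C_1\nu^{-s}.$$

By (15), the part of a piece within Hellinger distance $2\rho$ of the truth has Hellinger diameter at most $C\delta_n+C(\eta+\nu^{-s})\rho$. For small $\eta$ and large $n$, this is less than $\rho/2$ whenever $\rho\ge C_4\delta_n$.

By (A4), for large $C_5$ there are tests whose type I error tends to zero and whose type II error is at most $e^{-(C_2+1)\nu^2}$ on $\Theta_n\cap\{\|q_\theta-q\|>C_5\delta_n\}$. Combining the three steps by Fubini's theorem, the expected posterior mass of

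$$\Theta_n\cap\{\|q_\theta-q\|\le C_5\delta_n\}$$

tends to one.

*Inversion.* On this set, $f-\beta$ is the sum of a function of $L^2$ norm $O(\nu^{-s})$ and a function of bounded $H^s$ norm. Take $r\ge s$ and $\epsilon=A/\lceil\nu\rceil$ in (10). We obtain

$$\|w(f-\beta)\|\le C\nu^2\delta_n+C\nu^{-s}\le C\nu^{-s},$$

which proves (13).

*Lower bound.* Let $d=\lceil\nu\rceil$. Take $d$ disjointly supported copies $e_l$ of a smooth bump, scaled to width $A/(2d)$, in $[A/2,A]$. The products $e_l(a)e_{l'}(b)$ span a space of dimension $d^2$, on which $\|f\|_{H^s}\le Cd^s\|f\|$.

At most $d$ linear conditions ensure that $\beta+f$ satisfies (4). By Lemma 3(ii), at most $d^2/4$ further conditions ensure that

$$\|L(f,0)\|\le Cd^{-s-2}\|f\|_{H^s}\le Cd^{-2}\|f\|.$$

For large $n$, the remaining space has dimension at least $d^2/2$. By comparison of volumes, its $L^2$ ball of radius $\eta d^{-s}$ contains at least $2^{d^2/2}$ points at mutual distance at least $\eta d^{-s}/2$.

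For small $\eta$, the corresponding kernels $\beta+f$ belong to $\mathcal N$. Their weighted distances are at least $w(A/2)\eta d^{-s}/2$. By (15), the law of the sample under each of them has Kullback–Leibler divergence at most $Cn\eta^2d^{-2s-4}\le C\eta^2d^2$ from the law under $\beta$. Fano's inequality [15] gives (14) for small $\eta$. ∎

*Remark:* Smooth natural cycles cannot give a polynomial rate. Let $p=0$, let the history be known, and let $\beta\in H^s$ be admissible. Suppose that $\lambda$ and $N$ are real-analytic $\mathcal B$-valued functions of $t$, as is the sinusoidal force of infection in [1].

Then $t\mapsto(Ni)(t,\cdot)$ is within $Ce^{-cd}$ of a polynomial of degree less than $d$ on $[0,A]$. In the span of $d+2$ bumps as above, choose $v$ orthogonal to the $d$ coefficients of this polynomial and to $(Ni)(0,\cdot)$, with a small fixed $H^s$ norm. Then $\|wv\|\ge cd^{-s}$ and $\|T(wv)\|\le Ce^{-cd}$.

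For a common history, the proof of (15) does not use stationarity. With $d$ a large multiple of $\log n$, it shows that $\beta$ and $\beta+v$ are asymptotically indistinguishable. The minimax rate is therefore at best $(\log n)^{-s}$.

## 5. Concluding remarks

A vaccination programme with a sharp birth-date cutoff acts as an experiment on the transmission kernel. Without it, the kernel is unidentifiable at equilibrium and at best logarithmically estimable under analytic cycles. With it, and a non-exceptional coverage, the kernel is determined, and from an equilibrium start it is estimable at a polynomial rate.

For example, take four age classes separated at 3, 7 and 15 years, the boundaries used for varicella in [1]. Equilibrium serology gives four equations for sixteen entries. By Theorem 2(a), serology continued just beyond fifteen years of vaccination determines all sixteen, at any coverage in $(0,1)$. Formula (9) expresses the twelve missing quantities through changes in the slope of the force of infection.

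The results have limits. The infectivity profile, demography and coverage are assumed known, and the kernel does not change with time. The proofs use a jump in coverage and do not treat a smooth roll-out. We do not know whether exceptional coverages actually occur. Theorem 2(b) asserts uniqueness only, with no rate, and the prior in Theorem 4 depends on $s$.

## Appendix A. Standard results

**(A1) Analytic Fredholm theorem** [16, Theorem VI.14]. Let $K(z)$ be a holomorphic family of compact operators on a Hilbert space, defined on a connected open subset of $\mathbb C$. Then $\mathrm{Id}-K(z)$ is either nowhere invertible or invertible outside a set with no accumulation point in the domain.

**(A2) Singular values.** We have

$$s_{j+l-1}(S_1S_2)\le s_j(S_1)s_l(S_2),\qquad s_{j+l-1}(S_1+S_2)\le s_j(S_1)+s_l(S_2).$$

On a cube of dimension $d$, the embedding $H^s\subset H^{s'}$, $s>s'$, has singular values $O(j^{-(s-s')/d})$. An ellipsoid with semi-axes $O(j^{-\alpha})$ is covered by $\exp(C\delta^{-1/\alpha})$ balls of radius $\delta$.

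**(A3) Gaussian measures** [15, 17]. Let $W$ be a centred Gaussian element of a separable Banach space, with Cameron–Martin space $\mathbb H$. Let $E,E'$ be closed, convex and symmetric, and let $\Phi$ be the standard normal distribution function. Then:

- $\mathbb P(W\in E\cap E')\ge\mathbb P(W\in E)\,\mathbb P(W\in E')$ (correlation inequality);
- $\mathbb P(W\in x+E)\ge e^{-\|x\|_{\mathbb H}^2/2}\,\mathbb P(W\in E)$ (Cameron–Martin);
- $\mathbb P(W\in E+R\,\mathbb H_1)\ge\Phi\big(\Phi^{-1}(\mathbb P(W\in E))+R\big)$ (Borell).

We also use a small-ball bound. Let $\|X\|^2=\sum s_j^2\xi_j^2$, with independent standard normal $\xi_j$ and $s_j\le Cj^{-\alpha}$, $\alpha>1/2$. Then

$$\mathbb P\big(\|X\|\le C'J^{1/2-\alpha}\big)\ge e^{-C'J}.$$

Indeed, the event that $|\xi_j|\le(j/J)^\alpha$ for all $j\le J$ has probability at least $c^J(J!/J^J)^\alpha$. The remaining sum is independent of this event and is controlled by Markov's inequality.

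**(A4) Tests and evidence** [18, Theorem 7.1 and Lemma 8.1]. Consider $n$ independent, identically distributed observations. Suppose that, for every $\rho>\rho_0$, the part of a model within Hellinger distance $2\rho$ of the truth is covered by $\mathcal M$ sets of diameter less than $\rho/2$. Then for each $\rho>\rho_0$ there is a test with type I error at most $\mathcal Me^{-cn\rho^2}/(1-e^{-cn\rho^2})$. Its type II error is at most $e^{-cn\rho^2}$ at distances greater than $\rho$. Here $c$ is universal.

Suppose that the Kullback–Leibler divergence and the second moment of the log-likelihood ratio are at most $\rho^2$ on a set $B$. Then the likelihood ratio integrated against a prior $\Pi$ is at least $\Pi(B)e^{-2n\rho^2}$, with probability at least $1-(n\rho^2)^{-1}$.

## Appendix B. Analyticity in time

**Lemma 4.** *If $g,N,\lambda^-$ and the kernel $\beta$ are real-analytic on their closed domains, then $\lambda$ is real-analytic on $(0,A)\times[0,A]$. Condition (4) is not required.*

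*Proof.* Fix $\tau\in(0,A)$ and a sufficiently thin complex neighbourhood $U$ of $[0,A]$. Let $X$ be the space of continuous maps from $[0,\tau]$ into the bounded holomorphic functions on $U$. For real $z$ near $1$, equation (3) shows that $\mu_z(t,a)=\lambda(zt,a)$ is a continuous curve in $X$.

In (3) at time $zt$, split the integral at $b=zt$. Parametrise the birth date $c=zt-b$ by $\vartheta\in[0,1]$ as follows.

- For cohorts born after time $0$, put $c=zt\vartheta$, $t_0=t\vartheta$, $q^0=1$ and $i^0=0$.
- For the other cohorts, put $c=-(A-zt)\vartheta$, $t_0=0$, $q^0=q(0,-c)$ and $i^0=\int_c^0g(zt-x)(\lambda q)(x,x-c)\,dx$.

The quantities $q^0$ and $i^0$ are analytic functions of $(zt,c)$, fixed by the history. In both cases,

$$q(zy,zy-c)=q^0\exp\Big(-z\int_{t_0}^y\mu_z(x,zx-c)\,dx\Big),\qquad t_0\le y\le t,$$

$$i(zt,zt-c)=i^0+z\int_{t_0}^tg\big(z(t-y)\big)\,\mu_z(y,zy-c)\,q(zy,zy-c)\,dy.$$

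The measure $\chi_p\,db$ becomes $(1-p)zt\,d\vartheta$ in the first case and $(A-zt)\,d\vartheta$ in the second. Substitution turns (3) into an equation $\mu_z=G(z,\mu_z)$.

In $G(z,\mu)(t)$, the time arguments of $\mu$ are real, independent of $z$ and at most $t$. The age arguments are affine in $z$ and lie in $[0,A]$ when $z=1$. For complex $z$ in a small disc around $1$, they remain in a compact subset of $U$. Hence $G$ is holomorphic in $(z,\mu)$, with values in $X$.

Since $\mu$ occurs only under time integrals, the derivative of $G$ in $\mu$ satisfies a Volterra bound of the form (6). Its spectral radius is therefore zero. By the implicit function theorem and its local uniqueness statement, $z\mapsto\mu_z$ extends holomorphically near $z=1$. Thus $\lambda(z\tau,a)=\mu_z(\tau,a)$ is analytic in $(z,a)$. As $\tau$ was arbitrary, the lemma follows. ∎
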